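# Kernel-Free Optimal Rates for Safe Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe coverage control, $N$ agents must cover an unknown density while respecting an unknown constraint. The guarantees of Prajapat, Turchetta, Zeilinger and Krause for this problem require a smooth density, grow quadratically with its information capacity, and gain little from a larger team. We show that smoothness of the density is unnecessary. For every bounded density on a domain $V$, our polynomial-time algorithm SafeCov safely reaches a $(1-1/e)$ fraction of the optimal coverage, up to an error $\epsilon$, with $O(\min\{1,NC_D\}\log(N|V|/\delta)/\epsilon^2)$ rounds of density measurements. Here $C_D$ is the fraction of the domain that one agent can cover. At fixed relative accuracy, the statistical cost of learning both the density and the constraint falls as $1/N$, wherever the agents start. We also obtain cumulative regret $O(\sqrt{NC_DT\log(N|V|/\delta)})$, even for adversarially changing densities. Lower bounds show that both terms of the kernel-free round complexity are worst-case optimal up to logarithms, and up to constants on explicit instances. The same holds for the regret when $NC_D$ is bounded.

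## 1 Introduction

Teams of mobile sensors are used to monitor habitats, inspect structures and map terrain. Often neither the density of relevant events nor the location of hazards is known in advance. Prajapat et al. [1] formalized this task and gave two algorithms. MacOpt has sublinear regret when all locations are safe. SafeMaC, the subject of their main theorem, finds a near-optimal placement in finite time without visiting an unsafe location.

Their results leave three questions open. (*i*) The bounds pay for learning the density pointwise, although coverage depends only on its sums over regions. Is this cost necessary? (*ii*) A team collects $N$ measurements per round. Can it finish $N$ times faster? (*iii*) What are the optimal rates?

This paper addresses all three. **Firstly**, we give CovExp, whose regret bound contains no information capacity. **Secondly**, we give SafeCov, which has the safety and coverage guarantees of SafeMaC and improves both terms of its round complexity. **Finally**, we prove lower bounds for the regret and for each of the two terms.

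The table summarizes the rates. It omits noise levels, norm bounds, and the denominator $\log(1+N\sigma^{-2})$ of [1]. Here $\gamma$ is the information capacity, $\beta\approx\gamma$ is the confidence parameter, $R$ is the size of the safely reachable region, and $\ell=\log(10N|V|/\delta)$. The effective team size $P$ is of order $N$ at fixed relative accuracy.

| | Prajapat et al. [1] | This paper |
|---|---|---|
| Regret | $\sqrt{NC_DT\beta^\rho\gamma^\rho}$ | $\sqrt{NC_DT\ell}$ |
| Density rounds | $N^2C_D^2\beta^\rho\gamma^\rho/\epsilon_\rho^2$ | $\min\{1,\ NC_D,\ NC_D^2\gamma^\rho\}\,\ell/\epsilon_\rho^2$ |
| Constraint rounds | $R\beta^q\gamma^q/\epsilon_q^2$ | $\min\{R+R\ell/(P\epsilon_q^2),\ \gamma^q+\beta^q\gamma^q/(P\epsilon_q^2)\}$ |

For a single agent, the factor $R$ in the constraint bound of [1] was already removed in [2]. Our contribution to that row is the speedup $P$ and the lower bound.

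## 2 Problem Statement

We use the model of [1].

**Coverage control.** The domain is an undirected graph on a set $V$ of $n$ locations. An agent at $x$ covers a known region $D(x)\ni x$ with $|D(x)|\le C_Dn$, where $C_D\le1$. The density is a function $\rho:V\to[0,B]$. Suppose agent $i$ is confined to $S^i\subseteq V$, and write $\mathbf S=(S^1,\dots,S^N)$ and $D^i(x)=D(x)\cap S^i$. A *placement* is a tuple $X=(x^1,\dots,x^N)$ with $x^i\in S^i$. We set
$$F(X;\mathbf S)=\frac1n\sum_{v\in\bigcup_iD^i(x^i)}\rho(v),\qquad \mathrm{OPT}(\mathbf S)=\max_XF(X;\mathbf S).$$

**Safety.** A location $v$ is safe if $q(v)\ge0$, where $q$ is $L$-Lipschitz for a known metric $d$ and a known $L$. Agent $i$ starts at a safe location $x_0^i$. For $\epsilon\ge0$, its safely reachable set $\bar R^i_\epsilon$ is the smallest set $S\ni x_0^i$ closed under the following rule [1, 3]:
$$v\text{ is adjacent to }S\ \text{ and }\ q(z)-\epsilon-Ld(v,z)\ge0\text{ for some }z\in S\quad\Longrightarrow\quad v\in S.\tag{1}$$
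Each $\bar R_0^i$ is connected and safe. Let $\bar{\mathbf R}_\epsilon=(\bar R^i_\epsilon)_i$ and $R=|\bigcup_i\bar R_0^i|$.

**Measurements.** In one round, the agents first move along paths of the graph. Each then takes at most one measurement, of $\rho$ or of $q$, at its location. The noise is independent and Gaussian, with variance $\sigma_\rho^2$ or $\sigma_q^2$. Observations are shared. As in [1], we count rounds and not travel.

**Goal.** Let $\alpha=1-1/e$. The agents must visit only safe locations and finally move to a placement $\hat X$ with
$$F(\hat X;\bar{\mathbf R}_0)\ \ge\ \alpha\,\mathrm{OPT}(\bar{\mathbf R}_{\epsilon_q})-\epsilon_\rho.\tag{2}$$
In [1], agents are grouped into batches that share a reachable set, and different batches have disjoint sets. Then $\mathrm{OPT}(\bar{\mathbf R}_{\epsilon_q})$ is the sum of the batch optima, and the left side of (2) is at most the sum of the batch coverages. So (2) implies the guarantee of [1, Theorem 2].

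Throughout, $\delta\in(0,1)$ and
$$\ell=\log(10Nn/\delta),\qquad s^2=B^2+\sigma_\rho^2,\qquad a=\min\{1,NC_D\}.$$

## 3 Background

**Concave relaxation.** Let each agent draw $x^i$ independently from a distribution $p^i$ on $S^i$. Define
$$\Lambda(v)=\sum_i\sum_{x:\,v\in D^i(x)}p^i(x),\qquad \Psi(\lambda)=1-(1-\lambda/N)^N,\qquad G(p)=\frac1n\sum_v\rho(v)\Psi(\Lambda(v)).$$
By the AM–GM inequality, $v$ is covered with probability at least $\Psi(\Lambda(v))$, so $\mathbb E F(X)\ge G(p)$. The function $\Psi$ is concave on $[0,N]$. With $\alpha_N=\Psi(1)>\alpha$, it satisfies
$$0\le\Psi'\le1,\qquad \lambda\Psi'(\lambda)\le\Psi(\lambda),\qquad \alpha_N\min\{1,\lambda\}\le\Psi(\lambda)\le\min\{1,\lambda\}.\tag{3}$$
For a *known* nonnegative density, this gives the classical polynomial-time $\alpha$-approximation (see [6]). One maximizes $\sum_v\rho(v)\min\{1,\Lambda(v)\}$ by linear programming and rounds by conditional expectations.

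**Optional kernel assumptions.** Our main bounds need no kernel, but they improve when a good kernel is available. The *kernel assumption* on $\rho$ is $\|\rho\|_{k^\rho}\le B$, and on $q$ it is $\|q\|_{k^q}\le B_q$. The kernels are known and satisfy $k(v,v)\le1$. Both assumptions are made in [1].

Since $V$ is finite, $k(u,v)=\phi(u)^\top\phi(v)$ for a finite-dimensional feature map $\phi$. The information capacity is
$$\gamma_t=\max_{v_1,\dots,v_t}\tfrac12\log\det\Big(I+\sigma^{-2}\sum_j\phi(v_j)\phi(v_j)^\top\Big).$$
Any nondecreasing upper bound may be used in its place. Given data $(v_j,y_j)$, put $W=\sigma^2I+\sum_j\phi(v_j)\phi(v_j)^\top$. The Gaussian process (GP) posterior has mean $\hat\mu(v)=\phi(v)^\top W^{-1}\sum_j\phi(v_j)y_j$ and variance $\hat\sigma^2(v)=\sigma^2\phi(v)^\top W^{-1}\phi(v)$.

We use the following consequence of [5, Theorem 2]. With probability at least $1-\delta/4$, for all $v$ and all $m$, after $m$ adaptively chosen constraint measurements,
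$$|q(v)-\hat\mu(v)|\le\Big(B_q+\sqrt{2\gamma^q_m+2\log(4/\delta)}\Big)\hat\sigma(v).\tag{4}$$

## 4 CovExp and SafeCov

### 4.1 CovExp: coverage of known safe sets

**Intuition.** One measurement at a random point gives an unbiased estimate of a sum of densities, however rough the density is. The resulting pointwise estimates are signed and very noisy, so the estimated coverage function need not be submodular. We therefore use the measurements to estimate the gradient of $G$, and run exponential weights on it.

At step $t$, the derivative of $G$ with respect to $p^i(x)$ is
$$g_t^i(x)=\sum_vw(v)\rho(v),\qquad w(v)=\mathbf 1\{v\in D^i(x)\}\,\Psi'(\Lambda_t(v))/n.$$
For each pair $(i,x)$, an *estimator* supplies random variables $Z_j$ whose sum estimates $g_t^i(x)$, together with a scale $\kappa$. We suppress the dependence of $w$, $Z_j$ and $\kappa$ on $(t,i,x)$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

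> **Algorithm 1 (CovExp).** Inputs: $\mathbf S$, horizon $T$, step size $\eta$, an estimator. Start with each $p_1^i$ uniform. For $t=1,\dots,T$:
> 1. Draw $x_t^i\sim p_t^i$ independently to form $X_t$, and collect the estimator's measurements.
> 2. For each $(i,x)$, put $\zeta=\eta s\kappa$. If $\zeta^2\le1/8$, set $u_t^i(x)=\sum_j\operatorname{clip}(\eta Z_j)+2\zeta^2$. Otherwise set $u_t^i(x)=1/2$.
> 3. Update $p_{t+1}^i(x)\propto p_t^i(x)\exp(u_t^i(x))$.

**Local estimators.** Agent $j$ obtains a measurement $y_j$ at a uniformly random point $v_j\in D^j(x_t^j)$. So, as in MacOpt, it measures only inside its own sensing region. Put
$$\pi=\frac{\Lambda_t}{C_Dn},\qquad r_j=\frac{|D^j(x_t^j)|}{C_Dn},\qquad Z_j=r_jf(v_j)y_j.$$
There are two choices of $f$ and $\kappa$.

- *Kernel-free:* $f=w/\pi$ and $\kappa^2=\sum_vw(v)^2/\pi(v)$, with $0/0=0$.
- *Kernel:* $f(v)=\psi^\top A^{-1}\phi(v)$ and $\kappa^2=\psi^\top A^{-1}\psi$. Here $\psi=\sum_vw(v)\phi(v)$, $Q=\sum_v\pi(v)\phi(v)\phi(v)^\top$ and $A=Q+(\sigma_\rho^2/T)I$.

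**Uniform estimator.** Each step uses a single measurement $y$ at a uniformly random point $v$ of $U=\bigcup_iS^i$. We set $Z_1=|U|w(v)y$ and $\kappa^2=|U|\sum_{v'}w(v')^2$.

### 4.2 SafeCov: coverage under an unknown constraint

**Effective team size.** An isolated agent may need a long time to explore its surroundings, and nobody can help it. However, it contributes at most $BC_D$ to the coverage. We can therefore stop exploring once few agents remain unfinished. Let $N_0$ be the smallest number of agents at any occupied starting location, and set
$$P=\max\Big\{N_0,\ \Big\lceil\frac{\epsilon_\rho}{2BC_D}\Big\rceil\Big\}.$$

**Resolved locations.** A location $z$ becomes *resolved*, and receives a permanent lower bound $l(z)$, the first time one of the following tests succeeds.

- It has been measured $m_0=\lceil8\sigma_q^2\ell/\epsilon_q^2\rceil$ times. Then $l(z)$ is the mean of its first $m_0$ measurements minus $\epsilon_q/2$.
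- Under the kernel assumption on $q$: after $t$ rounds, $2\sqrt{\beta_t^q}\,\hat\sigma(z)\le\epsilon_q$. Then $l(z)=\hat\mu(z)-\sqrt{\beta^q_t}\,\hat\sigma(z)$. Here $\sqrt{\beta_t^q}$ is the factor in (4) for $m=Pt$.

The set $S^i$ is the smallest set containing $x_0^i$ that also contains every neighbor $v$ of $S^i$ with $l(z)\ge Ld(v,z)$ for some resolved $z\in S^i$. Agent $i$ is *active* if $S^i$ contains an unresolved location.

> **Algorithm 2 (SafeCov).**
> 1. *Expansion.* While at least $P$ agents are active, choose $P$ of them. Each moves within its set $S^i$ to an unresolved location and measures $q$.
> 2. *Batches.* Link two agents if their sets intersect, and call the connected components batches. Batch $b$ has $N_b$ agents and region $U_b=\bigcup_{i\in b}S^i$. Put $\mu_b=|U_b|/n$ and $a_b=\min\{\mu_b,N_bC_D\}$.
> 3. *Sampling.* Let $t_U=\lceil1024\,s^2a\ell/\epsilon_\rho^2\rceil$. For $2t_U$ rounds, every agent measures $\rho$ at an independent uniform point of its batch's region.
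> 4. *Candidates.* In each batch, simulate $N_bt_U$ steps of CovExp with the uniform estimator on the first half of the data.
> 5. *Selection.* In each batch, estimate the coverage of the simulated placements from the second half of the data, using (9) below. Move to the best one.

**GP variant.** Under the kernel assumption on $\rho$, steps 2–5 may be replaced as follows. In each of $t_\rho^{GP}$ rounds, the agents choose in turn a point of largest posterior variance in their own $S^i$, given all points chosen so far. They then run the $\alpha$-approximation of Section 3 on the density $\max\{0,\hat\mu\}$. SafeCov uses whichever variant needs fewer rounds.

## 5 Analysis

**CovExp.** We allow the density $\rho_t:V\to[0,B]$ of round $t$ to depend on all earlier rounds, and write $F_t$ for its coverage function. The regret is
$$\mathrm{Reg}(T)=\alpha\max_X\sum_{t\le T}F_t(X;\mathbf S)-\sum_{t\le T}F_t(X_t;\mathbf S).$$
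For a fixed density and $S^i=V$, this is the regret of [1, Theorem 1].

**Theorem 1.** *With the step sizes of Appendix B, each of the following holds with probability at least $1-\delta$.*

*(a) With the kernel-free local estimator,*
$$\mathrm{Reg}(T)\le12\,s\sqrt{NC_DT\ell}.$$

*(b) If every $\rho_t$ satisfies the kernel assumption and $\sigma_\rho\le1$, then with the kernel local estimator,*
$$\mathrm{Reg}(T)\le25\,sC_D\sqrt{NT\max\{1,\gamma^\rho_{NT}\}\,\ell}+30N^2BC_D\ell.$$

Part (a) replaces the product $\beta_T^\rho\gamma^\rho_{NT}$ in the bound for MacOpt by a logarithm. In the leading term of (b), that product becomes $C_D\gamma_{NT}^\rho\ell$.

The proof rests on a cancellation. A location $v$ enters the agents' gradients with total probability weight $\Lambda_t(v)$, and the team measures it at a rate proportional to the same $\Lambda_t(v)$. Hence the weighted variance of the estimates, summed over all agents, is at most $s^2C_D$, whatever the number of agents and locations.

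**SafeCov.** Under the respective kernel assumptions, let $t_q^{GP}$ and $t_\rho^{GP}$ be the smallest positive integers $t$ with
$$t\log\Big(1+\frac{P\epsilon_q^2}{4\sigma_q^2\beta_t^q}\Big)>2\gamma^q_{Pt}\qquad\text{and}\qquad t\ge\frac{32\,(B+\sqrt{2\ell})^2NC_D^2\,\gamma_{Nt}^\rho}{\log(1+\sigma_\rho^{-2})\,\epsilon_\rho^2},\tag{5}$$
respectively. Without the assumption, the corresponding quantity is $\infty$. We now state our main result.

**Theorem 2.** *Let $\epsilon_q,\epsilon_\rho>0$. Let $\rho:V\to[0,B]$ be arbitrary, and let $q$ be $L$-Lipschitz with $q(x_0^i)\ge0$ for all $i$. With probability at least $1-\delta$, SafeCov visits only safe locations and reaches a placement satisfying (2) within $t_q+t_\rho$ rounds, where*
$$t_q=\min\Big\{R\Big(1+\frac{8\sigma_q^2\ell}{P\epsilon_q^2}\Big),\ t_q^{GP}\Big\},\qquad t_\rho=\min\Big\{2\Big\lceil\frac{1024\,s^2\min\{1,NC_D\}\,\ell}{\epsilon_\rho^2}\Big\rceil,\ t_\rho^{GP}\Big\}.$$
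*Its running time is polynomial in $n$, $N$ and the number of rounds. With exhaustive search over placements, the same number of rounds gives (2) with $\alpha$ replaced by $1$.*

**Dependence on the accuracy.** The density never costs more than $O(s^2\ell/\epsilon_\rho^2)$ rounds. For comparison, take the planar Matérn-$5/2$ kernel used in the experiments of [1], for which $\gamma_t=\tilde O(t^{2/7})$ [17]. The bounds of [1] then give $\tilde O(\epsilon_\rho^{-14/3})$ density rounds and regret $\tilde O(T^{11/14})$. Ours are $\tilde O(\epsilon_\rho^{-2})$ and $\tilde O(T^{1/2})$, with only logarithmic dependence on the discretization.

**Dependence on the team.** Since $\log(1+x)\ge x/(1+x)$, the first condition in (5) holds as soon as
$$t>2\gamma^q_{Pt}+\frac{8\sigma_q^2\beta_t^q\gamma_{Pt}^q}{P\epsilon_q^2}.$$
Suppose $NC_D\le1$ and $\epsilon_\rho=\xi NC_DB$, a fraction $\xi$ of the largest possible coverage. Then $P\ge\xi N/2$ for any starting locations, and $t_\rho=O(s^2\ell/(\xi^2B^2C_DN))$. Both statistical costs therefore fall as $1/N$. What remains is the term $R$ or $2\gamma^q$, which reflects the sequential nature of safe expansion.

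## 6 Lower Bounds

The bounds in this section hold for all algorithms, regardless of running time.

**Density.** An *$(M,K)$-array* consists of $MK$ disjoint cells of size $NC_Dn/M$, arranged in $M$ rows of $K$ cells. We require that every choice of one cell per row can be covered by some placement. Note that this forces $a=NC_D\le1/K$.

**Theorem 3.** *Suppose all of $V$ is known to be safely reachable, and $V$ contains an $(M,K)$-array with $K\ge11$. Let $0<h\le B$ and*
$$T\le\frac{\sigma_\rho^2M(K-1)}{25Nh^2}.$$
*For every $T$-round algorithm there is a fixed density, equal to $h$ on a union of cells and $0$ elsewhere, for which $\alpha\,\mathrm{OPT}-F(\hat X)>ha/10$ with probability greater than $1/6$. The same statement holds for $\mathrm{Reg}(T)/T$.*

Take $h=10\epsilon_\rho/a$, or choose $h$ so that the condition on $T$ is an equality. For $\delta\le1/6$, small $\epsilon_\rho$ and large $T$, we obtain
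$$\text{rounds}=\Omega\big(\sigma_\rho^2NC_D^2MK/\epsilon_\rho^2\big),\qquad \mathrm{Reg}(T)=\Omega\big(\sigma_\rho C_D\sqrt{NT\,MK}\big).\tag{6}$$
For any fixed strictly positive definite kernel, the hard densities have norm $O(h)$. They therefore satisfy the assumptions of [1] once $h$ is small. We give three arrays, and treat $B/\sigma_\rho$ and $\delta$ as constants when comparing with Section 5.

*Grids.* Any $NK$ disjoint sensing regions of size $C_Dn$ form an $(N,K)$-array. For disks on a planar grid with $a$ small, one can take $K$ of order $1/a$. Then (6) reads $\Omega(\sigma_\rho^2a/\epsilon_\rho^2)$ and $\Omega(\sigma_\rho\sqrt{aT})$. So the kernel-free bounds are optimal up to the logarithm $\ell$, even when a strictly positive definite kernel is given.

*The logarithm.* Take a complete graph made of $N$ territories. Each territory has $J$ rows of $K$ cells, and each cell has $K^{J-1}$ locations. A sensing region consists of one cell from each row of a territory. Assign these $K^J$ regions bijectively to the $K^J$ locations of the territory's first row, so that $x\in D(x)$. All other locations cover only themselves.

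This is an $(NJ,K)$-array with $a=1/K$ and $n=NJK^J$. Now (6) reads $\Omega(\sigma_\rho^2aJ/\epsilon_\rho^2)$ and $\Omega(\sigma_\rho\sqrt{aJT})$. For fixed $K$ and $J\ge\log N$ we have $\ell=O(J)$, so the kernel-free bounds are optimal up to constants. Since $C_D$ is only an upper bound on region sizes, the case $K=11$ also matches the round complexity when $NC_D>1/11$.

*Low-rank kernels.* Let $M$ divide $N$, and group $NK$ disjoint regions of size $C_Dn$ into cells of $N/M$ regions each. Let $k(u,v)$ indicate that $u$ and $v$ lie in the same cell. Then $\gamma_t\le\frac12MK\log(1+t\sigma_\rho^{-2})$, and the hard densities have norm at most $h\sqrt{MK}$. So (6) matches $t_\rho^{GP}$ and the leading term of Theorem 1(b) up to logarithms.

**Constraint.** The kernel-free bound on $t_q$ is also optimal.

**Theorem 4.** *Let $1\le m\le N$, $H\ge\max\{8,m\}$, $\delta\le1/6$ and $\epsilon_q>0$. There is a family of instances that differ only in $q$, with $4H\le R\le n\le7H$ and $m/4\le P\le m$, and with the following property. If a $T$-round algorithm is safe and achieves (2) with probability at least $1-\delta$ on each instance, then*
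$$T\ge\max\Big\{H,\ \frac{\sigma_q^2H\log(H/\delta)}{4m\epsilon_q^2}\Big\}.$$

When $N$ is polynomial in $H$, this matches $R(1+8\sigma_q^2\ell/(P\epsilon_q^2))$ up to a constant.

## 7 Related Work

**Coverage control.** The closest work is [1]. Zhang, Ma and Li [4] charge for travel and assume that the density is drawn from a GP prior. In our normalization, the leading term of their regret is $\tilde O(\sqrt{C_DT\gamma_{2NT}})$, and their analysis does not cover safety. The leading term of Theorem 1(b) is $\sqrt{NC_D}$ times theirs and needs no prior, while Theorem 1(a) removes $\gamma$. Wei, McDonald and Srivastava [21] study a different, partition-based notion of coverage regret.

**Bayesian optimization.** For pointwise maximization, regret of order $\sqrt{T\gamma_T}$ is unavoidable up to logarithms [18]. Coverage escapes this bound because it averages over regions. Exponential weights with kernel-based estimates attain $\tilde O(\sqrt{T\gamma_T})$ in adversarial kernel bandits [13, 14], and our kernel estimator is of this type. Our GP variant adapts the maximum-variance design and fixed-design confidence bound of [16].

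**Submodular optimization.** Concave relaxations of coverage are classical [6], and have been used in stochastic [8] and online [9] optimization. Pasteris et al. [7] run exponential weights on such a relaxation, with independent draws, and obtain $\tilde O(\sqrt{NnT})$ regret from bandit feedback. CovExp follows their scheme. Nikolaou and Terzi [10] obtain the $\sqrt T$ rate for all monotone submodular functions. In those feedback models, polynomial dependence on $n$ is unavoidable.

We avoid it by weighting the measured location rather than the chosen action. For one agent this is the idea of EXP4 [11] and of bandits with mediator feedback [12]. Our addition is the variance bound for a whole team with overlapping regions. The optimistic bonus follows EXP3.P [11], the clipping is in the spirit of Catoni [15], and the second array of Section 6 follows the product construction of [20].

**Safety.** Expansion through Lipschitz lower bounds comes from SafeOpt [19] and GoOSE [3]. For $P=1$, our bound $t_q^{GP}$ is essentially [2, Theorem 1]. The determinant inequality that we use for simultaneous measurements also appears in [1].

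## 8 Conclusion

Safe coverage does not require learning the density pointwise. Any bounded density can be handled at the rate $\epsilon_\rho^{-2}$, and a team shares the statistical work even when its members start apart. The resulting rates are optimal in the senses of Section 6.

Several limitations remain. SafeCov works in two stages, so it lacks the goal-directed behavior that benefits SafeMaC in experiments, and it does not economize on travel. The bound $t_q^{GP}$ still contains $\beta^q$, and we do not claim that it is optimal in $\gamma^q$. CovExp is tuned to a known horizon, and its regret is shown to be optimal only for $NC_D=O(1)$. Our results are theoretical, and the constants are not optimized.

# Appendix

## A Regret bound for a general estimator

Let $\mathbb E_t$ condition on everything before the draw of $X_t$, including $\rho_t$ and $p_t$. Let $G_t$ be the relaxation for $\rho_t$. We call an estimator *$\omega$-good* if, at every step, the scales $\kappa$ are determined by $p_t$ and the following hold.

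- **(E1)** For each $(i,x)$, the $Z_j$ are conditionally independent and $\sum_j\mathbb E_tZ_j^2\le s^2\kappa^2$.
- **(E2)** For each $(i,x)$, $\big|\sum_j\mathbb E_tZ_j-g_t^i(x)\big|\le s\kappa/\sqrt T$.
- **(E3)** $\sum_{i,x}p_t^i(x)\kappa^2\le\omega$.

We will use the inequality
$$e^{\pm\operatorname{clip}(z)}\le1\pm z+z^2\qquad(z\in\mathbb R).\tag{7}$$
By symmetry it suffices to check the plus sign. For $|z|\le1$ it is standard. For $z>1$ the right side exceeds $3$, and for $z<-1$ it exceeds $1$.

**Lemma 1.** *Suppose $|D^i(x)|\le cn$ for all $i,x$, the estimator is $\omega$-good, and $0<\eta\le1/(2Bc)$. Let $\Gamma=\sum_tG_t(p_t)$. With probability at least $1-3Nne^{-\ell}$, every placement $X$ satisfies*
$$\alpha_N\sum_tF_t(X)\le(1+2\eta Bc)\Gamma+\frac{3N\ell}\eta+8\eta Ts^2\omega,$$
*and moreover $\Gamma\le\sum_tF_t(X_t)+Bc\sqrt{NT\ell}$.*

*Proof.* **One step.** Fix $(t,i,x)$ and write $u=u^i_t(x)$ and $g=g_t^i(x)$. Note that $0\le\eta g\le\eta Bc\le1/2$. We claim
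$$\mathbb E_te^{\eta g-u}\le e^{1/(4T)},\qquad \mathbb E_te^{u}\le e^{1/(4T)}\big(1+\eta g+2\eta^2g^2+8\zeta^2\big).\tag{8}$$
If $\zeta^2>1/8$, then $u=1/2\ge\eta g$ and $e^u<2<1+8\zeta^2$, so (8) holds.

Suppose $\zeta^2\le1/8$. By (7), (E1), (E2) and $\zeta/\sqrt T\le\zeta^2+1/(4T)$,
$$\mathbb E_t\exp\Big(\pm\sum_j\operatorname{clip}(\eta Z_j)\Big)\le\exp\Big(\pm\eta\sum_j\mathbb E_tZ_j+\zeta^2\Big)\le\exp\Big(\pm\eta g+2\zeta^2+\frac1{4T}\Big).$$
The minus sign gives the first claim. The plus sign gives $\mathbb E_te^u\le e^{1/(4T)}e^z$ with $z=\eta g+4\zeta^2\in[0,1]$. The second claim follows from $e^z\le1+z+z^2$ and $z^2\le2\eta^2g^2+32\zeta^4\le2\eta^2g^2+4\zeta^2$.

**One agent.** Let $\Phi_t^i=\sum_xp_t^i(x)e^{u_t^i(x)}$. The update telescopes, so for every $x\in S^i$,
$$\sum_tu_t^i(x)\le\log n+\sum_t\log\Phi_t^i.$$
Apply Markov's inequality to $\prod_t(\Phi_t^i/\mathbb E_t\Phi_t^i)$ and to $\prod_te^{\eta g_t^i(x)-u_t^i(x)-1/(4T)}$. Both have mean at most $1$. By (8), each of the following fails with probability at most $e^{-\ell}$:
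$$\sum_t\log\Phi_t^i\le\ell+\tfrac14+\sum_t\sum_{x'}p_t^i(x')\big(\eta g+2\eta^2g^2+8\zeta^2\big),$$
$$\eta\sum_tg_t^i(x)\le\ell+\tfrac14+\sum_tu_t^i(x).$$
In the first line, $g$ and $\zeta$ are evaluated at $(t,i,x')$. There are at most $N+Nn$ such inequalities, and we assume that all hold. Since $\log n+\frac12\le\ell$, we obtain for all $i,x$
$$\sum_t\Big(g_t^i(x)-\sum_{x'}p_t^i(x')g_t^i(x')\Big)\le\frac{3\ell}\eta+\eta\sum_t\sum_{x'}p_t^i(x')\big(2g^2+8s^2\kappa^2\big).$$

**All agents.** Take $x=x^i$ and sum over $i$. Identify $X$ with a tuple of point masses. By concavity, the left side is at least $\sum_tG_t(X)-\Gamma$, and $G_t(X)\ge\alpha_NF_t(X)$ by (3). On the right side, use (E3) and
$$\sum_{i,x}p_t^i(x)g_t^i(x)^2\le\frac{Bc}n\sum_v\rho_t(v)\Lambda_t(v)\Psi'(\Lambda_t(v))\le Bc\,G_t(p_t).$$
This proves the first statement.

**Rounding.** We have $\mathbb E_tF_t(X_t)\ge G_t(p_t)$. Changing one of the $N$ independent draws changes $F_t(X_t)$ by at most $Bc$. The bounded-differences inequality gives, for $\lambda\ge0$,
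$$\mathbb E_t\exp\big(\lambda(G_t(p_t)-F_t(X_t))\big)\le\exp(\lambda^2NB^2c^2/8).$$
By a Chernoff bound, the second statement fails with probability at most $e^{-\ell}$. Finally, $N+Nn+1\le3Nn$. ∎

**Lemma 2.** *Suppose $|D^i(x)|\le cn$ for all $i,x$, and $|\bigcup_iS^i|\le\mu n$, where $c\le\mu$. Suppose the estimator is $c\mu$-good, and let $\eta=\sqrt{3N\ell/(10Ts^2c\mu)}$. With probability at least $1-3Nne^{-\ell}$,*
$$\mathrm{Reg}(T)\le12s\sqrt{NTc\mu\ell}.$$

*Proof.* If $T<1.2Nc\ell/\mu$, the trivial bound $\mathrm{Reg}(T)\le B\mu T$ suffices. Otherwise $\eta\le1/(2Bc)$, and Lemma 1 applies. Since $\Gamma\le B\mu T$,
$$\mathrm{Reg}(T)\le\frac{3N\ell}\eta+10\eta Ts^2c\mu+Bc\sqrt{NT\ell}\le(2\sqrt{30}+1)\,s\sqrt{NTc\mu\ell}.\qquad∎$$

## B Proof of Theorem 1 (CovExp)

We verify (E1)–(E3) for the two local estimators and then apply Appendix A. Part (b) needs a standard comparison between effective dimension and information capacity, which we prove first. In this section $\sigma=\sigma_\rho$ and $\gamma=\gamma_{NT}^\rho$.

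**Lemma 3.** *If $2\gamma\le NT$, then $\operatorname{tr}(A^{-1}Q)\le6\gamma$ at every step.*

*Proof.* Start from $W=\sigma^2I$. Repeat $NT$ times: add $\phi(v)\phi(v)^\top$ to $W$, for a $v$ that maximizes $\phi(v)^\top W^{-1}\phi(v)$. Let $z$ be the value of this maximum for the final $W$.

The maxima are nonincreasing. The matrix determinant lemma therefore gives $NT\log(1+z)\le\log\det(W/\sigma^2)\le2\gamma$. As $2\gamma\le NT$, it follows that $z\le4\gamma/(NT)$. Since $\sum_v\pi(v)\le N$,
$$\operatorname{tr}(A^{-1}Q)\le\log\det\Big(I+\frac{TQ}{\sigma^2}\Big)\le\log\det\frac{W+TQ}{\sigma^2}\le2\gamma+T\operatorname{tr}(W^{-1}Q)\le2\gamma+NTz\le6\gamma.\qquad∎$$

*Proof of Theorem 1.* The triples $(x_t^j,v_j,y_j)$ are conditionally independent across agents. For every function $\chi$ on $V$,
$$\sum_j\mathbb E_t[r_j\chi(v_j)]=\sum_v\pi(v)\chi(v).$$
Since $r_j\le1$ and $\mathbb E_t[y_j^2\mid x_t^j,v_j]\le s^2$, we get
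$$\sum_j\mathbb E_tZ_j=\sum_v\pi(v)f(v)\rho_t(v),\qquad\sum_j\mathbb E_tZ_j^2\le s^2\sum_v\pi(v)f(v)^2.$$

**Part (a).** All $p_t^i(x)$ are positive, so $\pi>0$ wherever $w>0$. With $f=w/\pi$, the estimator is unbiased and satisfies (E1). By (3),
$$\sum_{i,x}p_t^i(x)\kappa^2=\sum_v\frac{\Lambda_t(v)\Psi'(\Lambda_t(v))^2}{n^2\pi(v)}\le n\cdot\frac{C_Dn}{n^2}=C_D.$$
Apply Lemma 2, with its step size, for $c=C_D$ and $\mu=1$.

**Part (b).** If $2\gamma>NT$, the claimed bound exceeds the trivial bound $TNC_DB$. So assume $2\gamma\le NT$.

Condition (E1) holds because $\sum_v\pi f^2=\psi^\top A^{-1}QA^{-1}\psi\le\kappa^2$.

For (E2), write $\rho_t=\vartheta^\top\phi$ with $\|\vartheta\|\le B$. The bias is
$$|\psi^\top A^{-1}Q\vartheta-\psi^\top\vartheta|=\frac{\sigma^2}T|\psi^\top A^{-1}\vartheta|\le\frac{\sigma^2}T\cdot\kappa\cdot\frac{B\sqrt T}\sigma\le\frac{s\kappa}{\sqrt T}.$$

For (E3), Cauchy–Schwarz gives $\kappa^2\le(C_D/n)\sum_{v\in D^i(x)}\phi(v)^\top A^{-1}\phi(v)$. By Lemma 3,
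$$\sum_{i,x}p_t^i(x)\kappa^2\le C_D^2\operatorname{tr}(A^{-1}Q)\le6C_D^2\gamma=:\omega.$$

Choose $\eta=\min\{1/(10NBC_D),\ \sqrt{3N\ell/(8Ts^2\omega)}\}$. From $(1-1/N)^N\le e^{-1-1/(2N)}$ we get $\alpha_N-\alpha\ge0.14/N\ge\alpha/(5N)$. Hence $\alpha_N\ge\alpha(1+2\eta BC_D)$. Apply Lemma 1 with $c=C_D$, and divide its first inequality by $1+2\eta BC_D$:
$$\mathrm{Reg}(T)\le\frac{3N\ell}\eta+8\eta Ts^2\omega+BC_D\sqrt{NT\ell}\le30N^2BC_D\ell+24sC_D\sqrt{NT\gamma\ell}+BC_D\sqrt{NT\ell}.\qquad∎$$

## C Proof of Theorem 2 (SafeCov)

The proof has two steps.

1. Expansion is safe, ends within $t_q$ rounds, and loses at most $\epsilon_\rho/2$ of the benchmark (Lemma 4).
2. Either variant of the density stage loses at most another $\epsilon_\rho/2$ (Lemmas 5 and 6).

**Lemma 4.** *With probability at least $1-\delta/2$, we have $S^i\subseteq\bar R_0^i$ for all $i$ at all times, expansion lasts at most $t_q$ rounds, and its final sets satisfy*
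$$\mathrm{OPT}(\mathbf S)\ge\mathrm{OPT}(\bar{\mathbf R}_{\epsilon_q})-\epsilon_\rho/2.$$

*Proof.* **Safety.** Draw the noise sequence of each location in advance. The mean of its first $m_0$ terms exceeds $\epsilon_q/2$ in absolute value with probability at most $2e^{-\ell}$. Combine a union bound over $V$ with (4). Except with probability $\delta/5+\delta/4$, every resolved $z$ satisfies
$$q(z)-\epsilon_q\le l(z)\le q(z).$$
We work on this event. The upper bound and (1) give $S^i\subseteq\bar R_0^i$.

**Benchmark.** If agent $i$ is inactive, all of $S^i$ is resolved. The lower bound on $l$ then shows that $S^i$ is closed under (1) with $\epsilon=\epsilon_q$. Hence $S^i\supseteq\bar R_{\epsilon_q}^i$.

At termination, fewer than $P$ agents are active. Agents with the same start have the same set, so if $P=N_0$, none is active. Otherwise, fewer than $\epsilon_\rho/(2BC_D)$ are active. Take an optimal placement for $\bar{\mathbf R}_{\epsilon_q}$ and move each active agent to its start. This is a placement for $\mathbf S$, and each active agent accounts for a loss of at most $BC_D$.

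**Kernel-free round bound.** In at most $R$ rounds, one of the measured locations becomes resolved. In every other round, all $P$ measurements fall on locations that still have at most $m_0-1$ measurements afterwards. There are at most $R(m_0-1)/P\le8R\sigma_q^2\ell/(P\epsilon_q^2)$ such rounds.

**GP round bound.** Suppose expansion completes $t$ rounds. Let $K_\tau$ be the posterior covariance matrix, before round $\tau\le t$, of the $P$ locations measured in that round. These locations are unresolved, so each diagonal entry of $K_\tau$ exceeds $\epsilon_q^2/(4\beta_t^q)$. A positive semidefinite matrix $C$ satisfies $\det(I+C)\ge1+\operatorname{tr}C$. By the chain rule for the information gain,
$$2\gamma_{Pt}^q\ge\sum_{\tau\le t}\log\det(I+\sigma_q^{-2}K_\tau)\ge t\log\Big(1+\frac{P\epsilon_q^2}{4\sigma_q^2\beta_t^q}\Big).$$
By (5), this is impossible for $t=t_q^{GP}$. ∎

In the next two lemmas we condition on the outcome of expansion, so $\mathbf S$ is fixed.

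We first specify steps 4 and 5 for a batch $b$. Write $t=t_U$, and let $F_b$ be the coverage function of the batch. Step 4 uses the step size of Lemma 2 with $N_b$ agents, $T=N_bt$, $c=a_b$ and $\mu=\mu_b$. In step 5, a placement $X$ that covers the set $C\subseteq U_b$ receives the estimate
$$\hat F_b(X)=\frac1{\lambda N_bt}\sum_{(v,y)}\operatorname{clip}\big(\lambda\mu_b\mathbf 1\{v\in C\}\,y\big),\qquad\lambda=\sqrt{\frac{\ell}{ts^2\mu_ba_b}}.\tag{9}$$
The sum runs over the $N_bt$ measurements in the second half of the batch's data.

**Lemma 5.** *With probability at least $1-\delta/2$, steps 2–5 return $\hat X$ with $F(\hat X;\mathbf S)\ge\alpha\,\mathrm{OPT}(\mathbf S)-\epsilon_\rho/2$.*

*Proof.* The regions $U_b$ are disjoint, so $F=\sum_bF_b$ and $\mathrm{OPT}(\mathbf S)=\sum_b\max F_b$. Fix $b$ and put $\Delta_b=s\sqrt{\mu_ba_b\ell/t}$.

**A good candidate exists.** The uniform estimator is unbiased and satisfies (E1). By (3),
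$$\sum_{i,x}p^i(x)\kappa^2=\frac{\mu_b}n\sum_{v\in U_b}\Lambda(v)\Psi'(\Lambda(v))^2\le\frac{\mu_b}n\sum_{v\in U_b}\min\{1,\Lambda(v)\}\le\mu_ba_b.$$
Also, each $D^i(x)$ has at most $a_bn$ elements, and $a_b\le\mu_b$. By Lemma 2, except with probability $3N_bne^{-\ell}$, the average regret over the $N_bt$ simulated steps is at most $12\Delta_b$. So some candidate has coverage at least $\alpha\max F_b-12\Delta_b$.

**All estimates are accurate.** The variable $Y=\mu_b\mathbf 1\{v\in C\}y$ has mean $F_b(X)$. Since $|C|\le a_bn$, its second moment is at most $s^2\mu_ba_b$. By (7),
$$\mathbb E\exp\big(\pm\lambda N_bt(\hat F_b(X)-F_b(X))\big)\le\exp(N_bt\lambda^2s^2\mu_ba_b)=e^{N_b\ell}.$$
By Markov's inequality, $|\hat F_b(X)-F_b(X)|\le2\ell/(\lambda t)=2\Delta_b$ except with probability $2e^{-N_b\ell}$. There are at most $n^{N_b}$ placements. So the bound holds for all of them except with probability $2(ne^{-\ell})^{N_b}\le2ne^{-\ell}$.

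**Combining the batches.** The selected candidate has coverage at least $\alpha\max F_b-16\Delta_b$. We have $\sum_b\mu_b\le1$ and $\sum_ba_b\le a$. Cauchy–Schwarz gives
$$16\sum_b\Delta_b\le16s\sqrt{a\ell/t}\le\epsilon_\rho/2.$$
The total failure probability is at most $5Nne^{-\ell}=\delta/2$. ∎

**Lemma 6.** *Under the kernel assumption on $\rho$, the conclusion of Lemma 5 also holds for the GP variant.*

*Proof.* Write $t=t_\rho^{GP}$ and $\rho=\vartheta^\top\phi$ with $\|\vartheta\|\le B$. The design does not depend on the measured values. So $\hat\mu(v)-\rho(v)$ is Gaussian. Its mean is $-\sigma_\rho^2\phi(v)^\top W^{-1}\vartheta$, which is at most $B\hat\sigma(v)$ in absolute value, and its variance is at most $\hat\sigma^2(v)$. Except with probability $2ne^{-\ell}$,
$$|\hat\mu(v)-\rho(v)|\le(B+\sqrt{2\ell})\,\hat\sigma(v)\quad\text{for all }v.$$
Since $\rho\ge0$, the same bound holds for $\max\{0,\hat\mu\}$.

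Let $\varsigma_i=\max_{v\in S^i}\hat\sigma(v)\le1$ after the last round. Every point chosen by agent $i$ had variance at least $\varsigma_i^2$ when it was chosen. Hence
$$2\gamma_{Nt}^\rho\ge t\sum_i\log(1+\sigma_\rho^{-2}\varsigma_i^2)\ge t\log(1+\sigma_\rho^{-2})\sum_i\varsigma_i^2.$$
By Cauchy–Schwarz and (5), the coverage of every placement is estimated to within
$$C_D(B+\sqrt{2\ell})\sum_i\varsigma_i\le C_D(B+\sqrt{2\ell})\sqrt{\frac{2N\gamma_{Nt}^\rho}{t\log(1+\sigma_\rho^{-2})}}\le\frac{\epsilon_\rho}4.$$
An $\alpha$-approximation for the estimated density therefore loses at most $\epsilon_\rho/2$. ∎

*Proof of Theorem 2.* With probability at least $1-\delta$, the conclusions of Lemma 4 and of Lemma 5 or 6 hold. Each agent moves only inside $S^i$ or $U_b$. These sets are connected and lie in $\bigcup_j\bar R_0^j$, so every visited location is safe. Moreover,
$$F(\hat X;\bar{\mathbf R}_0)\ge F(\hat X;\mathbf S)\ge\alpha\,\mathrm{OPT}(\mathbf S)-\epsilon_\rho/2\ge\alpha\,\mathrm{OPT}(\bar{\mathbf R}_{\epsilon_q})-\epsilon_\rho.$$
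Each step of CovExp updates at most $Nn$ weights, and selection examines $Nt_U$ candidates. Together with the closure computations, GP updates and linear program, this takes polynomial time.

Finally, the estimates in Lemmas 5 and 6 are accurate for all placements. Maximizing them exhaustively gives the ratio $1$. ∎

## D Proofs of the lower bounds

*Proof of Theorem 3.* **Prior.** Give each cell $c$ an independent label $\theta_c\sim\mathrm{Bernoulli}(1/K)$, and let $\rho=h\theta_c$ on $c$. A row contains a cell labeled $1$ with probability at least $\alpha$. Hence $\mathbb E\,\mathrm{OPT}\ge\alpha ha$. Also $\mathrm{OPT}\le ha$ always.

**The algorithm's coverage.** Let $f_c\in[0,1]$ be the fraction of cell $c$ covered by $\hat X$. For the regret statement, use instead the average of this fraction over $X_1,\dots,X_T$. Let $n_c$ be the number of density measurements in $c$. The coverage, or average coverage, is
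$$\bar F=\frac{ha}M\sum_c\theta_cf_c,\qquad\text{with}\quad\sum_cf_c\le M,\quad\sum_cn_c\le NT.$$

Let $\mathbb E_{c,0}$ and $\mathbb E_{c,1}$ condition on $\theta_c=0$ and $\theta_c=1$. By joint convexity and the chain rule, the KL divergence of the first law of the transcript from the second is at most $h^2\mathbb E_{c,0}n_c/(2\sigma_\rho^2)$. Pinsker's inequality gives
$$\mathbb E_{c,1}f_c\le\mathbb E_{c,0}f_c+\frac h{2\sigma_\rho}\sqrt{\mathbb E_{c,0}n_c}.$$
Every nonnegative variable $Y$ satisfies $\mathbb E_{c,0}Y\le\frac K{K-1}\mathbb EY$. Sum over the $MK$ cells and apply Cauchy–Schwarz:
$$\mathbb E\bar F=\frac{ha}{MK}\sum_c\mathbb E_{c,1}f_c\le ha\Big(\frac1{K-1}+\frac h{2\sigma_\rho}\sqrt{\frac{NT}{M(K-1)}}\Big)\le\frac{ha}5.$$

**Conclusion.** The variable $\alpha\,\mathrm{OPT}-\bar F$ is at most $\alpha ha$ and has mean at least $(\alpha^2-0.2)ha$. It therefore exceeds $ha/10$ with probability at least $(\alpha^2-0.3)/(\alpha-0.1)>1/6$. The same holds for some fixed $\theta$. ∎

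*Proof of Theorem 4.* **Construction.** Measure $q$ in units of $\epsilon_q$ and lengths in units of $\epsilon_q/L$. Take junctions $o_0,\dots,o_H$, all with $q=2$. Stage $j$ joins $o_{j-1}$ to $o_j$ by two parallel branches. Each branch is a path
$$o_{j-1}\ -\ \text{gate}\ -\ \text{bridge}\ -\ o_j$$
with edge lengths $1,2,3$. A hidden bit $\theta_j$ selects the good branch. On it, the gate has $q=3$ and the bridge has $q=4$. On the other branch, the gate has $q=1$ and the bridge has $q=-1$.

Attach $m$ leaves with $q=2$ to $o_H$ by edges of length $1$, and let $d$ be the path metric. Add one distant isolated location with $q=2$. Start $m$ agents at $o_0$ and the others at the isolated location. Let $D(x)=\{x\}$, so $C_D=1/n$. Let $\rho=B$ on the leaves and $0$ elsewhere, and set $\epsilon_\rho=mBC_D/2$.

The Lipschitz condition holds along every edge. Under rule (1) with margin $\epsilon_q$, a junction certifies the next gates, the good gate certifies its bridge, and that bridge certifies the next junction. Likewise $o_H$ certifies the leaves. So $\mathrm{OPT}(\bar{\mathbf R}_{\epsilon_q})=mBC_D$, and (2) forces some agent to cross every stage. The stated bounds on $R$, $n$ and $P$ follow from the construction.

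**Stopped runs.** Draw $\theta$ uniformly, and order the agents' moves within each round in a fixed way. Let $e_j$ be the probability that the first safety violation occurs in stage $j$. Then $\sum_je_j\le\delta$.

Fix $j$. Stop the run at the first violation, at the first entry to a bridge of stage $j$, or at its end, whichever comes first. Let $n_j$ be the number of constraint measurements at the gates of stage $j$ in the stopped run. Only these measurements have a law that depends on $\theta_j$. Each contributes $2\epsilon_q^2/\sigma_q^2$ to the KL divergence between the two values of $\theta_j$.

**Number of measurements.** For $k\in\{0,1\}$, consider the event that the run is stopped by an entry to bridge $k$ of stage $j$. Its probability is at least $1-\delta$ given $\theta_j=k$, and at most $2e_j$ given $\theta_j\ne k$. Apply data processing and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, then average over $k$:
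$$\frac{2\epsilon_q^2}{\sigma_q^2}\,\mathbb En_j\ge\frac56\log\frac1{2e_j}-\log2.$$
Only $m$ agents can reach the gates, so $\sum_jn_j\le mT$. By Jensen's inequality and $H/\delta\ge48$,
$$\frac{2\epsilon_q^2}{\sigma_q^2}\,mT\ge H\Big(\frac56\log\frac H{2\delta}-\log2\Big)\ge\frac H2\log\frac H\delta.$$

**Number of rounds.** A stopped run with $n_j=0$ has the same likelihood under both values of $\theta_j$. So a safe first entry with $n_j=0$ is exactly as likely as an unsafe one, and has probability at most $e_j$. With probability at least $1-2\delta>0$, the run therefore succeeds and has $n_j\ge1$ for all $j$.

On such a run, the first gate measurement of stage $j$ precedes the first entry to its bridges, which precedes every measurement in stage $j+1$. Within a round, all moves precede all measurements. So these $H$ first measurements lie in distinct rounds, and $T\ge H$. ∎
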